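# Prior Probability Shift as a Symmetry: a de Finetti Theorem and its Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most methods that estimate the prevalence of a label from unlabeled data assume prior probability shift: the labels may change in any way, but each label always generates features from the same distribution. This assumption refers to labels that are never seen. We show that, for binary labels, it amounts to a symmetry of the features alone: *even and odd rearrangements of any three instances are equally likely*. For infinite sequences, the equivalence is exact when the sequence is stationary or the shift does not die out. In finite samples it holds approximately, with no side condition: $m$ disjoint blocks of $k$ instances are, on average, within $Ckm^{-1/13}$ in total variation of prior shift models, on any standard Borel feature space. These are the counterparts, for prior shift, of the theorems of de Finetti and of Diaconis and Freedman for exchangeability. They yield a test of prior shift that uses no labels, is valid at all sample sizes under arbitrary drift and dependence of the labels, and has power one against every stationary ergodic alternative. With three or more labels, we obtain a signed representation and show that no condition on a bounded number of instances characterizes prior shift.

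## 1. Introduction

A binary classifier is often used to measure a proportion. For instance, a health agency may follow the share of emergency visits that are due to influenza, using triage notes of which only an old sample was labeled. This task is known as quantification (Forman, 2008). Its standard methods assume prior probability shift, under which the prevalence may change but the distribution of the features within each class may not (Saerens et al., 2002; Lipton et al., 2018).

Vaz et al. (2019) show that a simple ratio estimator attains the minimax rate under this assumption, and they stress that the assumption should be checked. They derive one observable consequence: the target distribution of a score is a mixture of its two labeled distributions. They test it by simulating from kernel density estimates. This raises a more basic question. What, exactly, does prior shift say about the data that one can observe?

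Partial answers are available. With target labels, the assumption can be tested by permuting instances within classes (Vovk, 2020; Maia Polo et al., 2023). For independent samples from discrete distributions, Aliakbarpour et al. (2019) study the mixture hypothesis. For i.i.d. pairs of variables, a latent label bounds the rank of the joint distribution (Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021). These approaches require either labels or independent sampling. In the example above the labels are hidden, they are dependent, and their prevalence changes daily.

When there is a single class, the question has a classical answer. An infinite sequence is conditionally i.i.d. if and only if it is exchangeable (de Finetti, 1937; Hewitt and Savage, 1955), and an approximate version holds in finite samples (Diaconis and Freedman, 1980). The generalizations that cover distribution shift need extra information. Partial exchangeability (de Finetti, 1938) requires knowing the classes, and weighted exchangeability (Barber et al., 2024) requires knowing the likelihood ratios.

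Here we answer the question for two hidden classes. Among any three instances, two share a label. Swapping these two preserves the distribution and changes the parity of the arrangement. Hence even and odd arrangements are equally likely, whatever the labels are. We call this property *parity symmetry*. Our main results are converses: this one linear identity forces the existence of two class distributions and of a sequence of labels. We prove an exact converse for infinite sequences, and an approximate one for finite samples whose error is polynomial and does not depend on the feature space. To our knowledge, prior shift had not been characterized by a symmetry of unlabeled data before.

Some ingredients are known. On a finite feature space, Schur–Weyl duality (Weyl, 1939) implies that a parity symmetric law is a *signed* mixture of prior shift laws, as happens for finite exchangeability (Kerns and Székely, 2006). The difficulty is to obtain a genuine mixture. We use the backward martingale approach to de Finetti's theorem (see Aldous, 1985) and the geometry of nonnegative matrices of rank two (Cohen and Rothblum, 1993; Scott et al., 2013). In finite samples we also use conditioning to reduce correlations (Raghavendra and Tan, 2012; Berta et al., 2024) and Laplace noise as in differential privacy (Dwork et al., 2006).

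Section 2 treats binary labels. Subsection 2.1 introduces parity symmetry. Subsections 2.2 and 2.3 present the representation theorems for infinite sequences and for finite samples. Subsection 2.4 applies the former to testing. Section 3 considers more than two labels. The proofs are collected in Appendix A.

## 2. A de Finetti theorem for prior probability shift

The features $X=(X_1,X_2,\ldots)$ form a finite or infinite sequence in a standard Borel space $\mathcal X$. The variable $Z$, also standard Borel, collects any side information, and it may be constant. For a finite signed measure $v$, we write $vf=\int f\,dv$ and $\|v\|=\sup_{|f|\le1}|vf|$. The point mass at $x$ is $\delta_x$, the indicator function is $\mathbb I$, and $\mathcal L$ denotes a law. All functions are measurable. The letter $C$ denotes absolute constants.

**Definition 1 (Prior shift).** $X$ satisfies prior shift given $Z$ if, possibly on a larger probability space, there are random probability measures $P_0,P_1$ and labels $Y_i\in\{0,1\}$ such that, given $(Z,P_0,P_1,Y)$, the $X_i$ are independent and $X_i\sim P_{Y_i}$.

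The joint law of the labels and of $Z$ is unrestricted. Thus Definition 1 covers trends, change points and two-state hidden Markov models. It also covers the three models of Vaz et al. (2019). In their standard model, $Z$ records which instances are labeled, together with those labels. For weak prior shift, one replaces $X_i$ by a score $g(X_i)$. For regression quantification, one also adds the covariates to $Z$. As in de Finetti's theorem, the class distributions may be random.

### 2.1 Parity symmetry

For a permutation $\sigma$ of finitely many indices, let $X^\sigma=(X_{\sigma(i)})_i$.

**Definition 2 (Parity symmetry).** $X$ is parity symmetric given $Z$ if, for every three distinct indices and every measurable set $A$,
$$\sum_\sigma \operatorname{sgn}(\sigma)\,\mathbb P\big((X^\sigma,Z)\in A\big)=0, \tag{1}$$
where the sum is over the six permutations of those indices.

For three discrete instances with probability function $p$, this reads
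$$p(a,b,c)+p(b,c,a)+p(c,a,b)=p(b,a,c)+p(a,c,b)+p(c,b,a).$$
With two indices in place of three, eq. (1) is exchangeability. With three, the law need not be invariant under any nontrivial permutation.

**Proposition 3.** *Prior shift implies parity symmetry.*

The converse needs care, because a few instances can misbehave.

**Example 4.** Let $(X_1,X_2)$ be a uniformly random ordering of $(1,2)$, and let $X_i=0$ for $i\ge3$. Every triple contains a pair that can be swapped without changing the law, so $X$ is parity symmetric. Conditional independence would force $X_1,X_2,X_3$ to be drawn from three different point masses. Hence prior shift fails.

### 2.2 The representation of infinite sequences

In Example 4 there is no shift after the second instance. The next theorem shows that the converse can fail only when the shift dies out. Define
$$\mathcal G_n=\sigma(Z,X_n,X_{n+1},\ldots),\qquad \mathcal T=\bigcap_n\mathcal G_n,\qquad \pi_j(g)=\mathbb E[g(X_j)\mid\mathcal G_{j+1}].$$
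For an exchangeable sequence without side information, $\pi_j(g)$ does not depend on $j$. Its variation therefore measures the shift.

**Theorem 5.** *Let $X$ be infinite and parity symmetric given $Z$. There is an event $D\in\mathcal T$ such that:*

1. *Conditionally on $D$, $X$ satisfies prior shift given $Z$.*
2. *For every bounded $g$, almost surely on $D^c$, $\pi_j(g)$ has a limit $\pi_\infty(g)$ and*
$$\sum_j\big(\pi_j(g)-\pi_\infty(g)\big)^2<\infty .$$

In the two situations of main interest, one obtains an equivalence.

**Theorem 6.** *Let $X$ be infinite, and assume one of the following:*

1. *$Z=(Z_i)_{i\ge1}$ and $(X_i,Z_i)_{i\ge1}$ is stationary.*
2. *There are a bounded $g$ and two infinite sets of indices, determined by $Z$, such that almost surely the difference between the averages of $g(X_i)$ over their first $n$ elements does not tend to $0$.*

*Then $X$ satisfies prior shift given $Z$ if and only if it is parity symmetric given $Z$.*

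When the two sets are the labeled samples, condition 2 says that the denominator of the ratio estimator does not vanish. This corresponds to the separability assumption of Vaz et al. (2019).

The labels in Theorem 6 are latent, and observed labels might be noisy versions of them. A standard condition makes the two agree. Distributions $Q_0$ and $Q_1$ are *mutually irreducible* if neither dominates a positive multiple of the other (Scott et al., 2013).

**Corollary 7.** *Suppose that $Z$ marks infinitely many instances as $0$ and infinitely many as $1$, and that, given $Z$, swapping two instances with the same mark preserves the law of $X$. Suppose also that the limiting empirical distributions $Q_0,Q_1$ of the two marked samples are almost surely mutually irreducible. Then $X$ is parity symmetric given $Z$ if and only if Definition 1 holds with $P_y=Q_y$ and with labels that agree with the marks.*

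Let $\bar g_A$ and $\bar Y_A$ be averages over a finite set $A$ determined by $Z$. Under Definition 1, the difference $\bar g_A-P_0g-\bar Y_A(P_1g-P_0g)$ has mean zero and variance at most $\sup g^2/|A|$. Consider the setting of Corollary 7, with labeled sets $A_0,A_1$, an unlabeled set $U$, and a bounded $g$ with $P_0g\neq P_1g$. The ratio estimator then satisfies
$$\frac{\bar g_U-\bar g_{A_0}}{\bar g_{A_1}-\bar g_{A_0}}=\bar Y_U+O_{\mathbb P}\big(\min(|U|,|A_0|,|A_1|)^{-1/2}\big).$$
Thus both the existence of a target prevalence and the usual rate for estimating it follow from conditions on observable variables.

### 2.3 The representation in finite samples

We now omit $Z$, since one can condition on it. Let $\mathcal M_k$ be the set of laws of $k$ instances that satisfy prior shift, and let
$$\rho(\mu)=\inf_{\nu\in\mathcal M_k}\|\mu-\nu\|.$$

**Theorem 8.** *Let $X$ be parity symmetric, and let $B_1,\ldots,B_m$ be disjoint sets of $k$ indices. Then*
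$$\frac1m\sum_{b=1}^m\rho\big(\mathcal L(X_{B_b})\big)\le C\,k\,m^{-1/13}.$$

The constant does not depend on $\mathcal X$. The theorem assumes neither stationarity nor any separation between the classes. The approximating law may depend on the block. For a stationary sequence of length $n$, all blocks of $k$ consecutive instances have the same law, so the error for the first $k$ instances is at most $Ck\lfloor n/k\rfloor^{-1/13}$. In general, the theorem bounds the number of instances that can misbehave as in Example 4.

**Corollary 9.** *Let $X$ be parity symmetric, of any finite or infinite length. For every $k$ and $\epsilon>0$, one can delete at most $k(Ck/\epsilon)^{13}$ indices so that $\rho(\mathcal L(X_B))\le\epsilon$ for every set $B$ of $k$ remaining indices.*

We do not claim that the exponent $1/13$ is optimal, but the decay cannot be faster than polynomial. Let $X$ be a uniformly random ordering of $N=mk$ distinct values. Under a law in $\mathcal M_k$, some $\lceil k/2\rceil$ instances are conditionally i.i.d. They are distinct members of the $N$ values with probability at most $\prod_{j<\lceil k/2\rceil}(1-j/N)$. Hence, for $k\ge3$, the error is at least of order $\min(1,k/m)$.

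The proof of Theorem 8 first shows that, after suitable conditioning, the law of an instance given the rest of its block lies near a fixed line. This is not enough. Projecting $k$ coordinates onto the line can amplify the error exponentially and can produce negative probabilities. We use a projection with nonnegative entries, together with the fact that eq. (1) holds exactly even on very rare events.

### 2.4 Testing the prior shift assumption

Parity symmetry gives exact tests directly. Split the data into disjoint triples and apply any real-valued score. Given $Z$ and the unordered scores in each triple, the parities of the triples without ties are independent fair coins. Any statistic of these parities can be calibrated by flipping coins.

In the standard quantification problem, one can form each triple from the two labeled distributions $Q_0,Q_1$ and the target distribution $Q$. By Lemma 12, the distance between a random even and a random odd rearrangement of the triple is between $1/6$ and $2$ times
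$$\|Q_1-Q_0\|\cdot\inf_{p\in\mathbb R}\|Q-(1-p)Q_0-pQ_1\|.$$
For separated classes, the mixture hypothesis of Vaz et al. (2019) thus becomes a two-sample problem, apart from the constraint $0\le p\le1$.

Theorem 6 shows that parity also detects every other stationary violation of Definition 1. Suppose that the pairs $(X_i,Z_i)$ arrive one at a time. A *bet* consists of:

- a block length $\ell\ge3$ and an offset in $\{0,\ldots,\ell-1\}$;
- three positions in a block;
- a set $A$ from a fixed countable algebra that generates the measurable sets of blocks;
- a rational number $t\in(-1,1)$.

For a block $(x,z)$, let
$$T(x,z)=\tfrac13\sum_\sigma\operatorname{sgn}(\sigma)\,\mathbb I\big((x^\sigma,z)\in A\big)\in[-1,1],$$
where $\sigma$ permutes the three positions. The following procedure is analogous to the pairwise betting test of exchangeability of Saha and Ramdas (2024).

**Algorithm 1 (Sequential parity test at level $\alpha$).**

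1. Enumerate the bets as $r=1,2,\ldots$
2. For each bet, skip its offset and cut the data into consecutive blocks of its length. Its wealth is the product of $1+tT$ over the completed blocks.
3. Reject at time $n$ if some bet $r\le n$ has wealth at least $r(r+1)/\alpha$.

**Theorem 10.** *If $X$ satisfies prior shift given $Z=(Z_i)_{i\ge1}$, then Algorithm 1 ever rejects with probability at most $\alpha$. If $(X_i,Z_i)$ is stationary and ergodic and prior shift fails, then it rejects with probability one.*

The level does not require stationarity. The test uses no labels and does not estimate the class distributions or the prevalence. In particular, it applies to the conditional independence assumption behind regression quantification, with no smoothness condition on the prevalence function.

## 3. Extension to more than two labels

Prior shift with $K$ labels is defined as in Definition 1, with distributions $P_1,\ldots,P_K$. We call $X$ *$K$-parity symmetric* if eq. (1) holds for the permutations of every $K+1$ indices. The cases $K=1$ and $K=2$ are exchangeability and parity symmetry.

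**Theorem 11.**

1. *Prior shift with $K$ labels implies $K$-parity symmetry.*
2. *Let $(X_i,Z_i)_{i\in\mathbb Z}$ be stationary, with $X$ $K$-parity symmetric given $Z=(Z_i)_{i\in\mathbb Z}$. Almost surely, there are probability measures $P_1,\ldots,P_K$ such that, for every $n$, $\mathcal L(X_1,\ldots,X_n\mid\mathcal T)$ is a linear combination of the products $P_{y_1}\otimes\cdots\otimes P_{y_n}$.*
3. *For every $K\ge3$ and every $m$, there is an i.i.d. sequence $(X_i,Z_i)$ in which every $m$ instances satisfy prior shift with $K$ labels given $Z$, but the whole sequence does not.*

Part 2 shows that the symmetry still produces $K$ class distributions, although the weights of the label sequences may be negative. Part 3 shows that no other condition on a bounded number of instances can give a full characterization. In this sense, a de Finetti theorem for prior shift holds for one and for two labels, and for no larger number.

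## 4. Final remarks

We show that binary prior shift is characterized by a symmetry of the unlabeled data, exactly in infinite sequences under mild conditions and approximately in finite samples. The symmetry gives tests that remain valid under arbitrary behavior of the labels. With more labels, it yields only a signed representation.

Two questions remain open. The first is the optimal exponent of $m$ in Theorem 8, which lies between $1/13$ and $1$. The second is whether every infinite parity symmetric sequence can be coupled with a prior shift sequence so that they differ in only finitely many instances. Theorem 5 reduces this question to the case in which the shift is square summable.

## Appendix A. Proofs

The following operations preserve eq. (1), because they commute with rearrangements: mixing; discarding instances; passing every instance independently through the same Markov kernel; and conditioning on a variable that the rearrangements leave unchanged. Such variables include $Z$, discarded instances and the unordered sample. For conditioning, it suffices to check countably many sets $A$. Also, eq. (1) implies
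$$\mathbb E\Big[F\det\big(f_a(X_{i_b})\big)_{a,b\le3}\Big]=0 \tag{2}$$
for bounded $f_a$, distinct $i_b$, and every bounded function $F$ of the other instances. The same facts hold for $K$-parity symmetry, with determinants of order $K+1$.

For signed measures, let $v_1\wedge v_2\wedge v_3=\sum_\sigma\operatorname{sgn}(\sigma)\,v_{\sigma(1)}\otimes v_{\sigma(2)}\otimes v_{\sigma(3)}$. This product is multilinear and alternating, and its norm is at most $6\prod_a\|v_a\|$. It integrates $f_1\otimes f_2\otimes f_3$ to $\det(v_af_b)$.

**Proof [Proposition 3].** Condition on $(Z,P_0,P_1,Y)$. Two of the three indices have the same label, so their transposition preserves the conditional law. Composition with this transposition pairs the six terms of eq. (1) into equal terms of opposite sign. ∎

**Lemma 12.** *Let $v$ and $q_0\ne q_1$ be probability measures. Let $u=(q_1-q_0)/\|q_1-q_0\|$, let $g$ be the indicator of a positive Hahn set of $u$, and let $\ell_v=q_0+2(vg-q_0g)u$. Then*
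$$\tfrac12\|v-\ell_v\|\le\|v\wedge q_0\wedge u\|\le6\inf_{t\in\mathbb R}\|v-q_0-tu\|.$$

**Proof.** Since $u1=0$ and $ug=1/2$, the measure $v\wedge q_0\wedge u$ integrates $f\otimes1\otimes g$ to $(v-\ell_v)f/2$. This gives the first inequality. The second follows from $v\wedge q_0\wedge u=(v-q_0-tu)\wedge q_0\wedge u$. ∎

### A.1 Infinite sequences

Let $\mu$ be a regular conditional law of $(X_i)_{i\ge1}$ given $\mathcal T$. Write $X_{\ge n}=(X_i)_{i\ge n}$.

**Lemma 13.** *If $X$ is $K$-parity symmetric given $Z$, then almost surely $\mu$ is $K$-parity symmetric and, for all bounded $G$,*
$$\mathbb E_\mu[G\mid X_{\ge n}]\to\mathbb E_\mu G\quad\text{in }L^2(\mu). \tag{3}$$
*Also, for each bounded $g$, almost surely $\pi_j(g)$ is a version of $\mathbb E_\mu[g(X_j)\mid X_{\ge j+1}]$.*

**Proof.** Events in $\mathcal T$ are unchanged by finite rearrangements, which gives the symmetry. Fix $G$ and write $\mathbb E[G\mid\mathcal G_n]=G_n(Z,X_{\ge n})$. Since $\sigma(Z)\subset\mathcal T\subset\mathcal G_n$, almost surely $G_n(Z,\cdot)$ is a version of $\mathbb E_\mu[G\mid X_{\ge n}]$, as one checks on a countable generating algebra. This proves the last claim.

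The backward martingale theorem and conditional dominated convergence give $\mathbb E[(G_n-\mathbb E[G\mid\mathcal T])^2\mid\mathcal T]\to0$ almost surely. This is eq. (3) for the given $G$. It holds simultaneously for the indicators of a countable generating algebra, and then for all $G$ by density in $L^2(\mu)$. ∎

In Lemmas 14 to 16, we fix a law $\mu$ that satisfies eq. (3). Expectations and $\pi_j$ refer to $\mu$. By eq. (3), tail events have probability $0$ or $1$.

A *local measure* is a measure $A\mapsto\mathbb E[F\,\mathbb I(X_i\in A)]$, where $F\ge0$ is a bounded function of finitely many instances other than $X_i$. Let $W$ be the linear span of all local measures.

**Lemma 14.** *If the probability measures $P_y$ form a finite basis of $W$, then there are real weights $\Lambda_n$ such that, for all bounded $f_i$,*
$$\mathbb E\prod_{i\le n}f_i(X_i)=\sum_{y_1,\ldots,y_n}\Lambda_n(y)\prod_{i\le n}P_{y_i}f_i. \tag{4}$$
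*If $\dim W\le2$, the probability measures in $W$ form a segment $[P_0,P_1]$, and $\mu=\int\bigotimes_iP_{y_i}\,\Lambda(dy)$ for a probability measure $\Lambda$ on $\{0,1\}^{\mathbb N}$.*

**Proof.** Choose bounded $h_y$ with $P_{y'}h_y=\mathbb I(y=y')$. Every element of $W$ annihilates $f-\sum_y(P_yf)h_y$. Replacing the $f_i$ one at a time gives eq. (4), with $\Lambda_n(y)=\mathbb E\prod_ih_{y_i}(X_i)$. Setting some of the $f_i$ equal to $1$ shows that the $\Lambda_n$ are consistent and sum to one.

If $\dim W=1$, eq. (4) says that $\mu$ is i.i.d. If $\dim W=2$, the probability measures in $W$ span $W$ and form a closed, bounded, convex subset of a line. Use its endpoints $P_0,P_1$ as the basis.

For $t>0$, the measure $P_0+t(P_0-P_1)$ lies outside the segment, so it is negative on some set $A$. Hence $\tilde h_1=\mathbb I_A/P_1(A)$ is nonnegative, $P_1\tilde h_1=1$ and $P_0\tilde h_1<t$. Define $\tilde h_0$ symmetrically. Taking $f_i=\tilde h_{y_i}$ in eq. (4) and letting $t\to0$ gives $\Lambda_n(y)\ge0$. Kolmogorov's extension theorem provides $\Lambda$. ∎

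It remains to bound $\dim W$. Let $V$ be a finite-dimensional space of bounded functions on $\mathcal X$.

- The pair $(V,q)$ is *null* if $\mathbb E[F\det(f_a(X_{i_b}))_{a,b\le q}]=0$ for all $f_a\in V$, all distinct $i_b$, and all bounded functions $F$ of the other instances. By a monotone class argument, it suffices to consider $F$ that depend on finitely many instances. If $(V,1)$ is null, then $W$ annihilates $V$.
- A linear functional $u$ on $V$ is *remote* if $u(f)=\lim\mathbb EA_n(f)$ for all $f\in V$ along some sequence $n\to\infty$. Here $A_n(f)=\sum_jw_{n,j}f(X_j)$ is a finite sum over $j\ge n$, each $w_{n,j}$ is a bounded function of $(X_l)_{l\ge n,\,l\ne j}$, and $\sup_n\mathbb EA_n(f)^2<\infty$.

**Lemma 15.** *If $(V,q)$ is null, $q\ge2$, and $u\neq0$ is remote, then $(\ker u,q-1)$ is null.*

**Proof.** Take $f_1,\ldots,f_{q-1}\in\ker u$ and $f_q\in V$ with $u(f_q)=1$. Fix distinct $i_1,\ldots,i_{q-1}$ and a bounded function $F$ of finitely many other instances. For large $n$, apply nullity with $i_q=j$ and weight $Fw_{n,j}$, and sum over $j$. Expanding along the last column gives
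$$0=\sum_{a=1}^q\mathbb E[F\,c_a\,A_n(f_a)],$$
where the cofactors $c_a$ are functions of $X_{i_1},\ldots,X_{i_{q-1}}$. Since $A_n(f_a)$ is a function of $X_{\ge n}$ and is bounded in $L^2$, eq. (3) gives $\operatorname{Cov}(Fc_a,A_n(f_a))\to0$. Therefore $0=\sum_a\mathbb E[Fc_a]\,u(f_a)=\mathbb E[Fc_q]$. The cofactor $c_q$ is the required determinant. ∎

**Lemma 16.** *If some $f\in V$ has $\sum_j\pi_j(f)^2=\infty$ with positive probability, then $V$ has a nonzero remote functional.*

**Proof.** Arrange a basis of $V$ in a vector $\mathbf f$, scaled so that its Euclidean norm satisfies $|\mathbf f|\le1$. Let $p_j=\pi_j(\mathbf f)$. The tail event $\sum_j|p_j|^2=\infty$ has probability one. Given $n$, choose $N$ such that $\sum_{j=n}^N|p_j|^2\ge1$ with probability at least $1/2$. For $n\le j\le N$, let
$$w_j=p_j\,\mathbb I\Big(\sum_{l=j+1}^N|p_l|^2<1\Big).$$
This is a function of $X_{\ge j+1}$. We have $\sum_j|w_j|^2\le2$ and $\mathbb E\sum_j|w_j|^2\ge1/2$. Consider the matrix
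$$\sum_jw_j\mathbf f(X_j)^\top=\sum_jw_jw_j^\top+\sum_jw_j\big(\mathbf f(X_j)-p_j\big)^\top .$$
The first sum on the right has Frobenius norm at most $2$. The second is a sum of backward martingale differences, with second moment at most $2$. So these matrices are bounded in $L^2$, and their expectations have trace at least $1/2$. Along a subsequence, the expectations converge to a nonzero matrix. Any nonzero row of the limit defines a remote functional. ∎

**Proof [Theorem 5].** Let $D=\{\dim W\le2\}$. This event is in $\mathcal T$: it is the vanishing of countably many determinants, obtained by restricting $F$ and $A$ in the local measures to countable generating families.

On $D$, Lemma 14 puts $\mu$ in the range of the Borel map $(P_0,P_1,\Lambda)\mapsto\int\bigotimes_iP_{y_i}\Lambda(dy)$. A Borel map between standard Borel spaces has a universally measurable right inverse on its range (Jankov–von Neumann; see Kechris, 1995, Theorem 18.1). Hence $(P_0,P_1,\Lambda)$ can be chosen $\mathcal T$-measurable, up to a null set. Drawing $Y\sim\Lambda$ and then independent features from the $P_{Y_i}$ reproduces the law of $(Z,X)$ given $D$. This proves part 1.

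Now fix $\mu$ with $\dim W\ge3$ and a bounded $g$. Choose a finite-dimensional $V$ that contains $1$ and $g$ and on which $W$ has rank at least $3$. By eq. (2), $(V,3)$ is null.

Suppose that there is no constant $c$ with $\sum_j(\pi_j(g)-c)^2<\infty$ $\mu$-almost surely. Then $\operatorname{span}(1,g)$ has dimension two, and each of its nonzero elements satisfies the hypothesis of Lemma 16. Every hyperplane of $V$ contains such an element. We can therefore apply Lemmas 16 and 15 twice. This gives a subspace $V''$ of codimension two such that $(V'',1)$ is null. So $W$ has rank at most two on $V$, a contradiction. Part 2 follows from the last claim of Lemma 13. ∎

**Lemma 17.** *Under the assumptions of part 2 of Theorem 11, $\dim W\le K$ almost surely.*

**Proof.** Fix a countable algebra that generates the measurable sets of $\mathcal X$. Consider the countably many spaces $V$ spanned by finitely many of its indicators. Consider also the countably many local measures in which $F$ is a finite product of such indicators.

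The shift $\tau$ preserves $\mathbb P$ and $\mathcal T$. Hence, for a basis $\mathbf f$ of $V$, the vectors
$$\mathbb E[(F\circ\tau^n)\,\mathbf f(X_{i+n})\mid\mathcal T],\qquad n\ge0,$$
form a stationary sequence. By Poincaré recurrence, its initial value is almost surely one of its limit points. Thus, almost surely, each of these local measures is remote on each such $V$, and so on every subspace of $V$.

Start from the null pair $(V,K+1)$. While one of these local measures is nonzero on the current subspace, apply Lemma 15. After at most $K$ steps, all of them vanish on the subspace, and so does $W$ by a monotone class argument. Therefore $W$ has rank at most $K$ on each $V$. Since the algebra determines measures, $\dim W\le K$. ∎

**Proof [Theorem 6].** By Proposition 3, it suffices to assume parity symmetry and to show that $\mathbb P(D)=1$.

Under condition 1, pass to the two-sided stationary extension. It is parity symmetric, because eq. (1) is determined by finite-dimensional laws. Lemma 17 gives $\mathbb P(D)=1$. Prior shift given $(Z_i)_{i\in\mathbb Z}$ implies prior shift given $(Z_i)_{i\ge1}$.

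Under condition 2, the variables $g(X_j)-\pi_j(g)$ are bounded backward martingale differences given $Z$. By Azuma's inequality and the Borel–Cantelli lemma, their averages along each of the two sets tend to $0$ almost surely. On $D^c$, both averages of $g(X_j)$ then tend to $\pi_\infty(g)$. Hence $\mathbb P(D^c)=0$. ∎

**Proof [Corollary 7].** One direction is Proposition 3. For the other, note that $\mu$ inherits the invariance under swaps. By de Finetti's theorem and eq. (3), the instances marked $y$ are i.i.d. under $\mu$, with law $Q_y$. Since $Q_0\ne Q_1$, the preceding argument, applied to countably many indicators $g$, gives $\mathbb P(D)=1$.

Both $Q_y$ lie in the segment of Lemma 14. An interior point of the segment dominates a positive multiple of every other point, so $Q_0$ and $Q_1$ are its endpoints. We can thus take $P_y=Q_y$ and select $\Lambda$ measurably as before. An instance marked $y$ has marginal $P_y$, which forces its label to be $y$. ∎

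### A.2 Finite samples

The function $\rho$ is convex and at most $2$. It does not increase when all coordinates are passed independently through the same Markov kernel.

**Lemma 18.** *Let $U_1,\ldots,U_n,U'_1,\ldots,U'_n,X_1,\ldots,X_k$ be parity symmetric, with values in a set of $d$ elements. Let $\hat P_0$ and $\hat P_1$ be the empirical distributions of $U$ and $U'$. For $\epsilon,\eta\in(0,1]$, let $\delta$ be the probability that $\|\hat P_1-\hat P_0\|<\epsilon$ or $\min_x(\hat P_0+\hat P_1)(x)<\eta$. Then*
$$\rho\big(\mathcal L(X_1,\ldots,X_k)\big)\le C\Big(\delta+\frac{k}{\epsilon\eta^2}\sqrt{\frac dn}\Big).$$

**Proof.** Put $L=1400/(\epsilon\eta^2)$ and $\beta=\sqrt{d/n}$. We may assume $kL\beta\le1/8$, since otherwise the bound is trivial. Norms of vectors are $\ell_1$ norms.

*A nonnegative projection.* For $w=(w_0,w_1)\in\mathbb R^{2d}$, let $\bar w=w_0+w_1$ and $r=w_1/\bar w$. Call $w$ *good* if
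$$\|w\|\le3,\qquad\min\bar w\ge\eta/2,\qquad\max r-\min r\ge\epsilon/8.$$
Fix a good $w$. Let $a$ be the first minimizer and $b$ the first maximizer of $r$. Define
$$\omega(x,y)=w_0(x)w_1(y)-w_0(y)w_1(x)=\bar w(x)\bar w(y)\big(r(y)-r(x)\big).$$
Then $\omega(a,b)\ge\epsilon\eta^2/32$. The vectors $R_0=\omega(\cdot,b)/\omega(a,b)$ and $R_1=\omega(a,\cdot)/\omega(a,b)$ are nonnegative and nonzero. With $\Pi v=v(a)R_0+v(b)R_1$, expansion of the determinant gives
$$\omega(a,b)\,(v-\Pi v)=(v\wedge w_0\wedge w_1)(\cdot,a,b). \tag{5}$$

*One coordinate.* Let $\hat P=(\hat P_0,\hat P_1)$ and $\Delta=\|w-\hat P\|$. We claim that, for $0\le\lambda\le n$ and every function $F\ge0$ of $(X_l)_{l\ne i}$,
$$\big\|\mathbb E[Fe^{-\lambda\Delta}(\delta_{X_i}-\Pi\delta_{X_i})]\big\|\le L\,\mathbb E\big[Fe^{-\lambda\Delta}(\Delta+\lambda/n)\big]. \tag{6}$$
Indeed, replacing $w$ by $\hat P$ changes $\delta_{X_i}\wedge w_0\wedge w_1$ by at most $18\Delta$ in norm. The result is the average over $s,t$ of $\delta_{X_i}\wedge\delta_{U_s}\wedge\delta_{U'_t}$.

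Let $\Delta_{st}$ be the value of $\Delta$ after deleting the terms $\delta_{U_s}/n$ and $\delta_{U'_t}/n$ from $\hat P$. Then $|\Delta_{st}-\Delta|\le2/n$, so $|e^{-\lambda\Delta_{st}}-e^{-\lambda\Delta}|\le7(\lambda/n)e^{-\lambda\Delta}$. By eq. (2),
$$\mathbb E\big[Fe^{-\lambda\Delta_{st}}\,\delta_{X_i}\wedge\delta_{U_s}\wedge\delta_{U'_t}\big]=0.$$
Hence $\|\mathbb E[Fe^{-\lambda\Delta}\delta_{X_i}\wedge w_0\wedge w_1]\|\le\mathbb E[Fe^{-\lambda\Delta}(18\Delta+42\lambda/n)]$. Eq. (6) follows from eq. (5).

*All coordinates.* Define the nonnegative measures
$$\nu_i^\lambda=\mathbb E\big[e^{-\lambda\Delta}\,\Pi\delta_{X_1}\otimes\cdots\otimes\Pi\delta_{X_i}\otimes\delta_{X_{i+1}}\otimes\cdots\otimes\delta_{X_k}\big].$$
Their masses are $\phi_i(\lambda)=\mathbb E[H_ie^{-\lambda\Delta}]$, where $H_i=\prod_{l\le i}\|\Pi\delta_{X_l}\|$. Apply eq. (6) with $F=\prod_{l<i}(\Pi\delta_{X_l})(x_l)\prod_{l>i}\mathbb I(X_l=x_l)$, and sum over $(x_l)_{l\ne i}$. This gives
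$$\|\nu_i^\lambda-\nu_{i-1}^\lambda\|\le L\,\mathbb E\big[H_{i-1}e^{-\lambda\Delta}(\Delta+\lambda/n)\big]. \tag{7}$$
Since $1+z\le e^z$, it follows that
$$\phi_i(\lambda)\le e^{L\lambda/n}\phi_{i-1}(\lambda-L). \tag{8}$$

Now set $\lambda=\sqrt{dn}$. Then $\lambda/n=\beta\le1$, $\lambda/d=1/\beta$ and $kL\le\lambda/(8d)$. Use $\Delta+\beta\le8\beta e^{\lambda\Delta/(8d)}$ in eq. (7), and then iterate eq. (8):
$$\|\nu_i^\lambda-\nu_{i-1}^\lambda\|\le8L\beta\,\phi_{i-1}\Big(\lambda-\frac\lambda{8d}\Big)\le10L\beta\,\phi_0\Big(\lambda-\frac\lambda{4d}\Big).$$
Let $\bar\nu_i=(\lambda/2)^{2d}\int_{\text{good}}\nu_i^\lambda\,dw$. We have
$$(\lambda/2)^{2d}\int_{\mathbb R^{2d}}e^{-\lambda(1-1/(4d))\Delta}\,dw=\Big(1-\frac1{4d}\Big)^{-2d}\le2.$$
Therefore $\|\bar\nu_k-\bar\nu_0\|\le20kL\beta$. The measure $\bar\nu_k$ is a nonnegative mixture of products, and the factors of each product belong to one pair $\{R_0,R_1\}$. So $\bar\nu_k$ is a nonnegative multiple of an element of $\mathcal M_k$.

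*Comparison with the law of $X$.* Let $E\in\mathbb R^{2d}$ be independent noise with density $(\lambda/2)^{2d}e^{-\lambda\|\cdot\|}$, so that $\mathbb E\|E\|=2\beta$. Then
$$\bar\nu_0(A)=\mathbb P(X\in A,\ \hat P+E\text{ is good}).$$
Consider the complement of the event that defines $\delta$. For $w=\hat P$, the $\bar w$-weighted mean of $r$ is $1/2$. Hence $\epsilon\le\sum_x\bar w(x)|2r(x)-1|\le4(\max r-\min r)$. Adding noise with $\|E\|\le\epsilon\eta/32$ keeps $\bar w\ge\eta/2$ and moves each $r(x)$ by at most $2\|E\|/\eta\le\epsilon/16$. The result is therefore good.

By Markov's inequality, $\|\mathcal L(X)-\bar\nu_0\|\le\delta+64\beta/(\epsilon\eta)$. Finally, normalizing $\bar\nu_k$ at most doubles its distance to $\mathcal L(X)$. ∎

**Proof [Theorem 8].** Let $\gamma=m^{-1/13}$ and $N=mk$, and discard the instances outside the blocks. We may assume $k\gamma\le1/2$, since otherwise the bound is trivial.

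*Step 1: a finite feature space.* Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Given the order statistics, the ranks $\#\{j:X_j\le X_i\}$ are parity symmetric, and each $X_i$ is the same function of its rank. The conditional law of the ranks lies in a finite-dimensional simplex, so nearly optimal approximations to its block marginals can be chosen measurably. Mapping them back to $\mathcal X$ and averaging gives elements of $\mathcal M_k$. We may thus assume $\mathcal X=\{1,\ldots,N\}$.

*Step 2: conditioning.* Independently of $X$, list the blocks in a uniformly random order $J_1,\ldots,J_m$, and pick a uniform index $I_t$ in each $B_{J_t}$. Let $S_t=X_{I_t}$. Let $\zeta_t$ consist of $I_t$ and of the other features in that block. The variables $\xi_t=(\zeta_t,S_t)$ are exchangeable and take at most $N^{k+1}$ values.

The conditional entropies $h_t=H(\xi_{t+1}\mid\xi_1,\ldots,\xi_t)$ are nonincreasing and lie in $[0,(k+1)\log N]$. Given $\xi_1,\ldots,\xi_t$, consider the Kullback–Leibler divergence between the joint law of the next four variables and the product of their marginals. Its expectation is
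$$4h_t-(h_t+h_{t+1}+h_{t+2}+h_{t+3})\le3(h_t-h_{t+3}).$$
By telescoping, this is at most $Ck(\log m)/m$ for some $t\le m/2$. Fix this $t$, and let $\kappa$ be the norm of the difference between the two laws. Pinsker's inequality and $k\le m^{1/13}$ give
$$\mathbb E\kappa\le C\sqrt{k(\log m)/m}\le C\gamma^3 .$$

From now on, condition on $\xi_1,\ldots,\xi_t$, and let $\mu_b$ be the conditional law of a remaining block $b$. By convexity of $\rho$, it suffices to prove
$$\mathbb E\rho(\mu_{J_m})\le Ck(\gamma+\kappa/\gamma^2). \tag{9}$$
We may assume $48\kappa\le\gamma^2$, since otherwise eq. (9) is trivial.

Let $v_\zeta$ be the law of $S_m$ given $\zeta_m=\zeta$, and let $v,v',v''$ be independent copies of $v_{\zeta_m}$. By parity symmetry, antisymmetrizing over the three $S$ coordinates annihilates the joint law of three remaining $\xi$'s. Applied to the product of their marginals, it gives a measure of norm $\mathbb E\|v\wedge v'\wedge v''\|$. Hence
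$$\mathbb E\|v\wedge v'\wedge v''\|\le6\kappa. \tag{10}$$
Also, for any Markov kernel $M$ on $\mathcal X$, applying $M$ to one coordinate at a time gives
$$\mathbb E\|\mu_{J_m}-M^{\otimes k}\mu_{J_m}\|\le k\,\mathbb E\|v-Mv\|. \tag{11}$$

If $\mathbb E\|v-v'\|\le\gamma$, let $M$ ignore its input and draw from $\mathbb Ev$. Then $M^{\otimes k}\mu_{J_m}$ is i.i.d., and eq. (11) proves eq. (9). So assume $\mathbb E\|v-v'\|>\gamma$.

*Step 3: a nearly sufficient partition.* By eq. (10), there are values $q_0\ne q_1$ of $(v',v'')$ with
$$\mathbb E\|v\wedge q_0\wedge q_1\|\le(6\kappa/\gamma)\|q_1-q_0\|.$$
Take $u$, $g=\mathbb I(u>0)$ and $\ell_v$ as in Lemma 12. Then $\mathbb E\|v-\ell_v\|\le12\kappa/\gamma\le\gamma/4$. Since $\|\ell_v-\ell_{v'}\|=2|vg-v'g|$, the triangle inequality gives
$$\mathbb E|vg-v'g|\ge\gamma/4. \tag{12}$$

Let $\bar q=q_0+|u|$, which has mass $2$. Partition $\mathcal X$ into cells according to the value of $\lceil u(x)/(\gamma\bar q(x))\rceil$, with $0/0=0$. There are $d\le4/\gamma$ cells, and $g$ is constant on each. Let $M$ redraw a point from $\bar q$ conditioned on its cell, with an arbitrary distribution on each $\bar q$-null cell.

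On the support of $\bar q$, the densities $u/\bar q$ and $q_0/\bar q=1-|u|/\bar q$ vary by at most $\gamma$ within a cell. So $\|u-Mu\|\le2\gamma$ and $\|q_0-Mq_0\|\le2\gamma$. It follows that $\|\ell_v-M\ell_v\|\le6\gamma$ and $\mathbb E\|v-Mv\|\le7\gamma$. By eq. (11), at a cost of $7k\gamma$, it suffices to bound $\rho$ for the law of the cells of block $J_m$.

Replace the cell of each instance, independently with probability $\gamma$, by a uniformly chosen cell. This preserves parity symmetry and changes the law of a block by at most $2k\gamma$. It remains to bound $\rho$ for these noisy cells.

*Step 4: reference samples.* Form $n=\lfloor m/5\rfloor$ disjoint pairs among the times $t+1,\ldots,m-1$. In pair $s$, let $U_s$ be the noisy cell of the $S$ with the smaller value of $v_\zeta g$, and let $U'_s$ be the noisy cell of the other. Break ties by the order of the times.

These choices depend only on the $\zeta$'s of the paired blocks. Hence, given those $\zeta$'s and $J_m$, the variables $U$, $U'$ and the noisy cells of block $J_m$ are parity symmetric. Apply Lemma 18 to this conditional law, with $\epsilon=\gamma/16$ and $\eta=\gamma/d$, and average. By convexity, the remaining error is at most
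$$C\Big(\delta+\frac{k}{\epsilon\eta^2}\sqrt{\frac dn}\Big)\le C\big(\delta+k\gamma^{-11/2}m^{-1/2}\big)=C(\delta+k\gamma),$$
where $\delta$ is now the averaged failure probability.

To bound $\delta$, let $G_s=g(U'_s)-g(U_s)$. If the $\xi$'s were independent, the $G_s$ would be independent with mean $\bar G=(1-\gamma)\mathbb E|vg-v'g|$. By eq. (12), $\bar G\ge\gamma/8$. Two of the $G_s$ involve four $\xi$'s, so
$$|\mathbb E(G_s-\bar G)(G_{s'}-\bar G)|\le4\kappa\qquad(s\ne s').$$
Since $\|\hat P_1-\hat P_0\|\ge n^{-1}\sum_sG_s$, Chebyshev's inequality gives
$$\mathbb P(\|\hat P_1-\hat P_0\|<\epsilon)\le C(\kappa+1/n)/\gamma^2.$$
The noise alone puts a $\mathrm{Binomial}(2n,\gamma/d)$ number of reference instances in each cell. By Chebyshev's inequality and a union bound,
$$\mathbb P\big(\min_x(\hat P_0+\hat P_1)(x)<\eta\big)\le2d^2/(n\gamma).$$
Thus $\delta\le C(\gamma+\kappa/\gamma^2)$, which proves eq. (9). ∎

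**Proof [Corollary 9].** Call a set $B$ of $k$ indices bad if $\rho(\mathcal L(X_B))>\epsilon$. By Theorem 8, a family of disjoint bad sets has at most $(Ck/\epsilon)^{13}$ members. Delete the union of a maximal such family. ∎

### A.3 Testing and more labels

**Proof [Theorem 10].** Under prior shift, Proposition 3 shows that $T$ has mean zero on each block, given the earlier blocks. So the wealth of each bet is a nonnegative martingale that starts at $1$. By Ville's inequality, bet $r$ ever reaches its threshold with probability at most $\alpha/(r(r+1))$. These bounds sum to $\alpha$.

Now let the sequence be stationary and ergodic, and let prior shift fail. By Theorem 6, parity symmetry fails. Hence $\mathbb ET\ne0$ for some block length $\ell$, positions and set $A$ in the generating algebra. For a small rational $t$ with the sign of $\mathbb ET$, we have $\mathbb E\log(1+tT)>0$.

The logarithms of the wealths of the $\ell$ offsets add up to the sum of $\log(1+tT)$ over all windows of length $\ell$ seen so far. By the ergodic theorem, this sum tends to infinity almost surely. So one of these $\ell$ bets eventually causes a rejection. ∎

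**Proof [Theorem 11].** Part 1 is proved as Proposition 3, since two of any $K+1$ instances share a label. Part 2 follows from Lemma 17 and eq. (4), because $W$ is spanned by probability measures.

For part 3, first let $K=3$. The geometry is similar to an example of Moitra (2016) on nonnegative rank. Let $\mathcal X$ be the unit circle in $\mathbb C$. For $|c|\le1$, let $Q_c$ have density $1+\operatorname{Re}(\bar cx)$ with respect to the uniform distribution. The map $c\mapsto Q_c$ is affine and injective. The $Q_c$ are the only probability measures in their three-dimensional span.

An inscribed equilateral triangle has inradius $1/2$. Choose $r\in(1/2,1)$ so that it misses less than a fraction $1/m$ of the circle of radius $r$ centered at $0$. Let $Z_i$ be uniform on the unit circle, and let $X_i\sim Q_{rZ_i}$. Given any $m$ of the points $rZ_i$, a uniformly rotated triangle contains all of them with positive probability. Draw the rotation conditionally on this event. Its three vertices give class distributions for those $m$ instances.

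Suppose that the whole sequence satisfied prior shift with distributions $P_1,P_2,P_3$. For each arc $A$ with rational angles, apply the law of large numbers along $\{i:Z_i\in A\}$, both unconditionally and given the labels and class distributions. It shows that $\mathcal L(X_1\mid Z_1\in A)$ almost surely lies in the convex hull of the $P_y$. Shrinking the arcs, the same holds for every $Q_{rz}$ with $|z|=1$.

These measures span a three-dimensional space, so $P_y=Q_{c_y}$ with $|c_y|\le1$. Thus a triangle in the unit disc contains a circle of radius $r>1/2$. Such a triangle is contained in an inscribed one, whose inradius is at most $1/2$ by Euler's inequality. This is a contradiction.

For $K>3$, add $K-3$ isolated points to the circle. Let $Z_i$ take each of them with positive probability, and set $X_i=Z_i$ in that case. Any $m$ instances then satisfy prior shift with $K$ labels. For the whole sequence, the argument above puts the $K-3$ point masses in the convex hull of the class distributions. Being extreme, they must be among those distributions. The remaining three must generate every $Q_{rz}$, which is impossible. ∎
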